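# The Query Complexity of Relative-Error Low-Rank Approximation of Normalized Positive Semidefinite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Musco and Woodruff showed that a relative-error rank-$k$ approximation of an $n\times n$ positive semidefinite (PSD) matrix can be found from $\tilde O(n\cdot\mathrm{poly}(k/\epsilon))$ entries. We show that this does not extend to the matrix used in spectral embedding, $N=D^{-1/2}KD^{-1/2}$. Here $K$ is an entrywise nonnegative PSD matrix whose entries can be queried, and $D$ holds its row sums. Suppose that the diagonal of $K$ lies in $[1/\kappa,1]$, that $2\le k\le cn$, and that $0<\epsilon\le cn$, for a small constant $c$. Then finding a rank-$k$ matrix $B$ with $\|N-B\|_F^2\le(1+\epsilon)\|N-N_k\|_F^2$ takes

$$\tilde\Theta\left(\min\left\{n^2,\ kn^{3/2}\sqrt{\kappa/\epsilon}\right\}\right)$$

queries to $K$. In particular, $\Omega(n^{3/2})$ queries are needed for rank two, unit diagonal and any constant approximation factor. The lower bound remains polynomially superlinear for $D^{-\alpha}KD^{-\alpha}$, for every fixed $\alpha\in(0,1]$.

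## 1 Introduction

Given a matrix $A$, the relative-error low-rank approximation problem asks for a matrix $B$ of rank at most $k$ with

$$\|A-B\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2,\tag{1}$$

where $A_k$ is an optimal rank-$k$ approximation. For general $A$, one must read a constant fraction of the entries. Musco and Woodruff [MW17] proved that $\tilde O(nk/\epsilon^{2.5})$ entries suffice when $A$ is PSD, and that $\Omega(nk/\epsilon)$ are needed. Bakshi, Chepurko and Woodruff [BCW20] closed the gap with an $\tilde O(nk/\epsilon)$ algorithm. These results settle, up to logarithms, the case where the matrix to be approximated is the one that can be queried.

### 1.1 Low-Rank Approximation of Normalized Matrices

Spectral embedding of kernel matrices is among the motivations for this line of work, and there the two matrices differ.

Call $K\in\mathbb R^{n\times n}$ a **$\kappa$-affinity matrix** if it is PSD, its entries are nonnegative, and its diagonal lies in $[1/\kappa,1]$. Gaussian kernels and cosine similarities of nonnegative vectors have $\kappa=1$. Define the degrees $d_i=\sum_jK_{ij}$ and let $D=\mathrm{diag}(d)$. Spectral clustering [NJW01] uses the top eigenvectors of

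$$N=D^{-1/2}KD^{-1/2}.$$

Diffusion maps [CL06] start from the family $N^{(\alpha)}=D^{-\alpha}KD^{-\alpha}$ with $0\le\alpha\le1$. These matrices are PSD, so [BCW20] would apply if the degrees were known. But each degree depends on a whole row of $K$.

The standard approach takes the degrees from a Nyström approximation of $K$ [FBCM04, CETW25, VG25]. Wang, Gittens and Mahoney [WGM19, §4.2] discuss the obstacles to proving an approximation ratio for the resulting clusterings. For particular kernels, degrees can be estimated by density estimation, given access to the data points [BIK+23]. In the entry query model, we know of no earlier subquadratic algorithm achieving (1) for $N$, and of no earlier lower bound superlinear in $n$.

### 1.2 Our Results

Algorithms may be randomized and adaptive, and are given $k,\epsilon,\kappa$. We count worst-case queries to entries of $K$. The notation $\tilde O$ hides powers of $\log n$.

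**Theorem 1 (Lower Bound).** *For each $\alpha\in(0,1]$ there is $c>0$ such that the following holds. Let $\kappa\ge1$, $2\le k\le cn$ and $0<\epsilon\le c(\kappa n)^{2\alpha}$. Suppose that an algorithm, on every $\kappa$-affinity matrix, outputs with probability at least $2/3$ a matrix $B$ of rank at most $k$ satisfying (1) for $A=N^{(\alpha)}$. Then it makes*

$$\Omega_\alpha\left(\min\left\{n^2,\ nk\left(\frac{(\kappa n)^{2\alpha}}{\epsilon}\right)^{1/(1+2\alpha)}\right\}\right)$$

*queries. If $B$ may have arbitrary rank, the same holds with $1+\epsilon$ replacing $\epsilon$ in the parameter range and in the bound.*

For the standard normalization $\alpha=1/2$, we match this in all four parameters.

**Theorem 2 (Upper Bound).** *Let $\kappa\ge1$, $1\le k\le n$ and $0<\epsilon\le n$. There is an algorithm that makes $\tilde O(\min\{n^2,kn^{3/2}\sqrt{\kappa/\epsilon}\})$ queries to a $\kappa$-affinity matrix and, with probability at least $9/10$, outputs $B$ of rank at most $k$ satisfying (1) for $A=N$.*

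| Matrix approximated | Queries to $K$ | Source |
|---|---|---|
| $K$, or $N$ with the exact degrees given | $\tilde O(n)$ | [MW17, BCW20] |
| $N$, unit diagonal | $\tilde\Theta(n^{3/2})$ | Theorems 1 and 2 |
| $N$, $\kappa\ge n$ | $\Theta(n^2)$ | Theorem 1 |
| $N^{(\alpha)}$, unit diagonal, fixed $\alpha\in(0,1]$ | $\Omega(n^{2-1/(1+2\alpha)})$ | Theorem 1 |

*Table 1: The cost of guarantee (1) for fixed $k\ge2$ and fixed $\epsilon$.*

Musco and Woodruff first give a column sampling algorithm with exponent $3/2$, and then improve the exponent to $1$. After normalization, no algorithm can make that improvement. The theorems also say what a near-linear budget can achieve. For fixed $k\ge2$ and $\kappa=1$, the best ratio of squared errors obtainable from $\tilde O(n)$ queries is $\tilde\Theta(n)$.

### 1.3 Proof Overview

**Lower bound.** Take $k=2$ and $\kappa=1$. The data consist of a small cluster of $t$ points and a large cluster holding the rest. Each small point has its own color, and each large-cluster point has a random one of these $t$ colors. Sharing a cluster contributes $1-\eta$ to an entry of $K$, and sharing a color contributes a tiny amount $\eta$.

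The optimal squared error for $N$ is $O(\eta^2/t)$. The degree of small point $i$ is about $t+\eta n_i$, where $n_i$ counts its color in the large cluster. These counts fluctuate by $\sqrt{n/t}$, which moves $N_2$ by about $\eta^2n/t^3$ in squared norm. So when $t\ll\sqrt{n/\epsilon}$, the algorithm must learn the color counts more accurately than their random fluctuations. This takes $\Omega(nt)$ queries.

In this instance the clusters are known in advance, and so is every degree up to a factor $1\pm n^{-10}$. Gram matrices of randomly colored points appear in the lower bounds of [FWY19], and same-color queries are studied in [MS17]. The new step is that normalization moves the color counts from the tail of the spectrum into the top eigenvectors and amplifies them.

**Upper bound.** The example shows that the required accuracy of the degrees depends on the optimal error, which may be arbitrarily small. We first find the degrees within a factor of two and read a few important rows in full. For each other row, we predict the row from low-rank approximations and sample only the prediction error. Low-rank control variates are a standard device, used for instance in Hutch++ [MMMW21]. Finally, we run [BCW20] on the matrix normalized by the estimated degrees.

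A direct perturbation bound would lose a factor $1/\sqrt\epsilon$ in the query count. We avoid this loss by treating the eigenvalues near $\lambda_{k+1}(N)$ separately. On their eigenspace, the independent degree errors largely cancel.

### 1.4 Open Questions

Theorem 1 does not cover $k=1$, and we do not claim that it is tight for $\alpha\ne1/2$. Our hard matrices are Gram matrices of sparse nonnegative vectors, so a specific kernel such as the Gaussian may be easier. Theorem 2 bounds only the number of queries, and we do not know whether the running time can match it.

### 1.5 Paper Outline

**Section 2** computes coarse degrees, importance scores and row predictions. **Section 3** refines the degrees by sampling. **Section 4** proves the perturbation bound and Theorem 2. **Section 5** proves Theorem 1 and can be read independently.

## 2 Coarse Degrees and Row Predictions

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The $i$th row of $A$ is $A_{i*}$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Set

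$$T=\|N-N_k\|_F^2,\qquad \xi_i=\sqrt{K_{ii}},\qquad \nu_i=N_{ii}=\xi_i^2/d_i.$$

The matrix $N$ is PSD and similar to the stochastic matrix $D^{-1}K$, so $\|N\|_2=1$. We will use

$$0\le K_{ij}\le\xi_i,\qquad d_i\le n,\qquad \frac{\xi_i}{d_i}\le\sqrt\kappa\,\nu_i,\qquad \sum_i\nu_i\le k+\sqrt{nT},\qquad \sum_i\nu_i^2\le k+T.\tag{2}$$

Let $r=\lceil k\sqrt{\kappa n/\epsilon}\,\rceil$. Our query budget is $\tilde O(nr)$. In Sections 2 and 3 we assume

$$\epsilon\le n,\qquad r<n/10,\qquad T\le 9k/\epsilon.\tag{3}$$

The last two assumptions are removed in Section 4. Since $r\le n$ forces $n\ge1/\epsilon$, we have

$$r\ge k\sqrt\kappa,\qquad k/r\le\epsilon,\qquad \kappa n/r^2\le\epsilon/k^2.\tag{4}$$

We use three published algorithms.

**Lemma 3 (Known Primitives).**

1. [DKLR00] *The mean $\mu>0$ of a $[0,1]$-valued random variable can be estimated within a factor of two, with probability $1-p$, from an expected $O(\mu^{-1}\log(2/p))$ samples.*
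2. [MM17] *Given PSD $A$ and $1\le r\le n$, one can use $\tilde O(nr)$ entries to find, with probability $99/100$, a matrix $\hat A$ with $0\preceq\hat A\preceq A\preceq\hat A+\rho I$, where $\rho=\frac1r\sum_{i>r}\lambda_i(A)$.*
3. [BCW20, Theorem 4.1] *Given PSD $A$ and $0<\epsilon<1$, one can use $\tilde O(nk/\epsilon)$ entries to find, with probability $99/100$, a matrix of rank at most $k$ satisfying (1).*

In part 2, the algorithm returns a weighted sampling matrix $S$ with $\tilde O(r)$ columns and $A+\rho I\preceq2(A^{1/2}SS^TA^{1/2}+\rho I)$; see also the proof of [MW17, Lemma 4]. If $Q$ projects onto the orthogonal complement of the range of $A^{1/2}S$, then $QAQ\preceq\rho I$. The Nyström approximation $\hat A=AS(S^TAS)^+S^TA$ has residual $A^{1/2}QA^{1/2}$, which gives the stated form.

**Lemma 4 (Coarse Degrees).** *With probability $98/100$, $\tilde O(nr)$ queries give values $\tilde d_i\in[d_i/2,2d_i]$ for all $i$.*

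*Proof.* Read the diagonal. For each $i$, apply Lemma 3(1) with $p=1/(100n)$ to $K_{ij}/\xi_i$, where $j$ is uniform. Its mean is $d_i/(n\xi_i)$. By (2)–(4), the expected total cost is

$$O\left(n\sqrt\kappa\,(k+\sqrt{nT})\log n\right)=O(nr\log n).$$

Markov's inequality completes the proof. ∎

From now on we condition on the success of each completed step. Let $\tilde D=\mathrm{diag}(\tilde d)$ and

$$\tilde N=\tilde D^{-1/2}K\tilde D^{-1/2}=\Lambda N\Lambda.$$

Here $\Lambda$ is diagonal with entries in $[1/\sqrt2,\sqrt2]$. We can query $\tilde N$, and comparison with $\Lambda N_k\Lambda$ gives $\|\tilde N-\tilde N_k\|_F^2\le4T$.

**Lemma 5 (Importance Scores).** *With probability $99/100$, $\tilde O(nr)$ queries give scores $\ell_i\ge0$ with $\sum_i\ell_i\le2k$ and the following property. There is a matrix $0\preceq\hat N\preceq N$ with $\|N-\hat N\|_2\lesssim\sqrt{\epsilon T}/k$ such that, for all $i$ and all $x\in\mathbb R^n$,*

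$$(\hat Nx)_i^2\lesssim\ell_i\left(\|\hat Nx\|^2+\frac Tk\|x\|^2\right).\tag{5}$$

*Proof.* Apply Lemma 3(2) to $\tilde N$ to get $\hat A$. Since $r\ge k$,

$$\|\tilde N-\hat A\|_2\le2\sqrt{nT}/r\le2\sqrt{\epsilon T}/k.$$

Put $\mu=\|\hat A-\hat A_k\|_F^2/k$. Then $\mu\le4T/k$, because $0\preceq\hat A\preceq\tilde N$. Take the ridge leverage scores [CMM17]

$$\ell_i=\big(\hat A(\hat A^2+\mu I)^+\hat A\big)_{ii}.$$

The top $k$ eigenvalues contribute at most $k$ to their sum, and so do the remaining ones. Cauchy–Schwarz gives $(\hat Ay)_i^2\le\ell_i(\|\hat Ay\|^2+\mu\|y\|^2)$ for all $y$. Set $\hat N=\Lambda^{-1}\hat A\Lambda^{-1}$ and $y=\Lambda^{-1}x$. ∎

We need row predictions that are accurate both for each row and on average. The two guarantees come from different approximations, and a projection combines them.

**Lemma 6 (Row Predictions).** *With probability $98/100$, $\tilde O(nr)$ queries give vectors $p_1,\dots,p_n$ whose errors $z_i=K_{i*}-p_i$ satisfy*

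$$\|z_i\|_\infty\le\xi_i,\qquad \|z_i\|^2\le\frac{4\xi_i^2n}{r},\qquad \sum_i\frac{\|z_i\|^2}{d_i}\lesssim nT.\tag{6}$$

*Proof.* Apply Lemma 3(2) to $K$ to get $\hat K$. The residual $R=K-\hat K$ satisfies $0\preceq R\preceq(n/r)I$ and $R_{ii}\le\xi_i^2$. Hence $\|R_{i*}\|^2=(R^2)_{ii}\le\xi_i^2n/r$.

Next apply Lemma 3(3) to $\tilde N$ with accuracy $1/2$ to get $B_0$. Put $K'=\tilde D^{1/2}B_0\tilde D^{1/2}$. Since $\tilde d_j\le2n$ for all $j$,

$$\sum_i\frac{\|K_{i*}-K'_{i*}\|^2}{d_i}\lesssim n\|\tilde N-B_0\|_F^2\lesssim nT.$$

To obtain $p_i$, project $K'_{i*}$ onto the ball of radius $\xi_i\sqrt{n/r}$ around $\hat K_{i*}$, and then onto the box $[0,\xi_i]^n$. Both sets are convex and contain $K_{i*}$, so neither projection increases the distance to $K_{i*}$. All three bounds follow. ∎

## 3 Row Sampling

Let $\tilde\nu_i=\xi_i^2/\tilde d_i$. Let $\mathcal S$ consist of the $8r$ rows with largest $\tilde\nu_i$, together with all rows having $\ell_i\ge k/r$. Then $|\mathcal S|\le10r$, and we read these rows in full.

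**Lemma 7 (Unread Rows).** $\displaystyle\sum_{i\notin\mathcal S}\|z_i\|^2/d_i^2\lesssim\epsilon Tr/k.$

*Proof.* If $\nu_i\le k/r$, then $1/d_i\le\kappa k/r$. By the last bound in (6), and by (4), such rows contribute $O(\kappa knT/r)=O(\epsilon Tr/k)$.

It remains to treat the case $\nu_*:=\max_{i\notin\mathcal S}\nu_i>k/r$. Write $\nu_i=h_i+t_i$, where $h_i=(N_k)_{ii}$ and $t_i=(N-N_k)_{ii}$. Both are nonnegative, $\sum_ih_i\le k$, and $\sum_it_i^2\le T$.

Each of the $8r$ rows with largest $\tilde\nu_i$ has $\nu_i\ge\nu_*/4$. So the sum of $t_i$ over these rows is at least $2r\nu_*-k\ge r\nu_*$. By Cauchy–Schwarz, $T\ge r\nu_*^2/8\ge k\nu_*/8$. Consequently

$$\sum_{i\notin\mathcal S}\nu_i^2\le2\nu_*\sum_ih_i+2\sum_it_i^2\le18T.$$

By (2) and (6), $\|z_i\|^2/d_i^2\le4\kappa n\nu_i^2/r$. The sum over $i\notin\mathcal S$ is therefore $O(\kappa nT/r)$, which suffices by (4). ∎

Put $\phi=\sum_j\tilde\nu_j^2\le4(k+T)$, and let $L$ be a large constant times $\log n$. In each row $i\notin\mathcal S$, sample

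$$q_i=\left\lceil Lr\left(1+\frac{n\tilde\nu_i^2}{\phi}+\frac{n\ell_i}{k}\right)\right\rceil$$

independent uniform positions $j_1,\dots,j_{q_i}$, independently across rows. This costs $O(Lnr)$ queries in total. Define the unbiased estimate

$$\hat d_i=\sum_{j=1}^n(p_i)_j+\frac n{q_i}\sum_{s=1}^{q_i}(z_i)_{j_s}.$$

For $i\in\mathcal S$, set $\hat d_i=d_i$. Write

$$\delta_i=\hat d_i/d_i-1,\qquad \Delta=\mathrm{diag}(\delta),\qquad \gamma^2=\epsilon(1+T/k).$$

**Lemma 8 (Degree Errors).** *With probability $99/100$, $\sum_i\ell_i\delta_i^2\lesssim\epsilon T$. Moreover, let $G$ be an orthogonal projection fixed before the sampling, and let $\theta=\max_{i\notin\mathcal S}G_{ii}$. With probability $99/100$,*

$$\|G\Delta G\|_2\lesssim\gamma\sqrt\theta.$$

*Proof.* For $i\notin\mathcal S$, we have $\mathbb E\delta_i^2\le n\|z_i\|^2/(q_id_i^2)$. Since $q_i\ge rn\ell_i/k$, Lemma 7 gives $\mathbb E\sum_i\ell_i\delta_i^2\lesssim\epsilon T$. Markov's inequality proves the first claim.

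For the second, use $q_i\ge Lrn\tilde\nu_i^2/\phi$ together with (2), (4) and (6):

$$\mathbb E\delta_i^2\le\frac{4\kappa n^2\nu_i^2}{rq_i}\lesssim\frac{\kappa n\phi}{Lr^2}\lesssim\frac{\gamma^2}{L}.$$

The AM–GM inequality gives $q_i\ge2Lr\tilde\nu_i\sqrt{n/\phi}$. So the centered contribution of one sample to $\delta_i$ has magnitude at most

$$\frac{2n\xi_i}{q_id_i}\lesssim\frac{\sqrt{\kappa n\phi}}{Lr}\lesssim\frac\gamma L.$$

Let $g_i=Ge_i$, so that $G\Delta G=\sum_{i\notin\mathcal S}\delta_ig_ig_i^T$. Split into individual samples, this is a sum of independent mean-zero symmetric matrices of norm $O(\gamma\theta/L)$. Their second moments sum to

$$\sum_{i\notin\mathcal S}\mathbb E\delta_i^2\,\|g_i\|^2g_ig_i^T\preceq O(\gamma^2\theta/L)\,G.$$

For summands of norm at most $b$ whose total second moment has norm at most $v$, the matrix Bernstein inequality [Tro12] bounds the norm of the sum by $O(\sqrt{v\log n}+b\log n)$ with probability $99/100$. Since $\theta\le1$, the claim follows. ∎

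## 4 Full Algorithm

Let $\|X\|_{(2k)}$ be the Euclidean norm of the $2k$ largest singular values of $X$. If $W$ has rank at most $4k$, then $|\langle X,W\rangle|\le\sqrt2\,\|X\|_{(2k)}\|W\|_F$.

When $T>0$, let $\lambda=\lambda_{k+1}(N)$. Let $G$ project onto the eigenvectors of $N$ with eigenvalues in $[\lambda/2,2\lambda]$, and set

$$\zeta=\epsilon\left(1+\frac{T}{k\lambda^2}\right)\ge\gamma^2.$$

**Lemma 9 (Rescaling).** *Let $H$ be diagonal and let $N'=(I+H)N(I+H)$. Suppose that*

- *(a) $\|H\|_2\lesssim\min\{1,\gamma\}$;*
- *(b) $\|HN\|_{(2k)}^2\lesssim\epsilon T$;*
- *(c) if $T>0$ and $\epsilon<1$, then $\|GHG\|_2\lesssim\zeta$.*

*If $B$ has rank at most $k$ and satisfies (1) for $N'$, then $\|N-B\|_F^2\le(1+O(\epsilon))T$.*

*Proof.* If $T=0$, then (b) gives $N'=N$ and we are done. Assume $T>0$. Put

$$E=N'-N=HN+NH+HNH,\qquad x=\|N-B\|_F^2-T\ge0.$$

By (a) and (b), $\|E\|_{(2k)}\lesssim\sqrt{\epsilon T}$. Also $\|N'-N'_k\|_F^2\lesssim T$ by (a). Expanding squares gives

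$$x=\|N'-B\|_F^2-\|N'-N_k\|_F^2+2\langle E,B-N_k\rangle\le O(\epsilon T)+2\langle E,B-N_k\rangle.\tag{7}$$

Since $\|B-N_k\|_F\le2\sqrt T+\sqrt x$, this implies $x\lesssim(1+\epsilon)T$. That proves the lemma for $\epsilon\ge1$. From now on $\epsilon<1$, and so $x\lesssim T$.

*Eigenvalues far from $\lambda$.* Let $v_i$ be orthonormal eigenvectors of $N$ with nonincreasing eigenvalues $\lambda_i$. Let $P_*$ project onto the first $k$, so that $N_k=P_*N$. Let $P$ be a rank-$k$ orthogonal projection with $PB=B$, and put $V=P-P_*$. Then

$$x=\|B-PN\|_F^2+\mathrm{tr}\big((P_*-P)(N^2-\lambda^2I)\big)=\|B-PN\|_F^2+\sum_i|\lambda_i^2-\lambda^2|\,\|Vv_i\|^2.\tag{8}$$

The second equality holds because $\|Vv_i\|^2$ equals $1-\|Pv_i\|^2$ for $i\le k$ and $\|Pv_i\|^2$ for $i>k$. This is the usual decomposition of excess risk in PCA; see [RW20].

Outside $[\lambda/2,2\lambda]$ we have $|\lambda_i^2-\lambda^2|\ge\frac34\max\{\lambda_i,\lambda\}^2$. With $G^\perp=I-G$, (8) therefore gives

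$$\|VNG^\perp\|_F^2+\lambda^2\|VG^\perp\|_F^2\lesssim x.$$

Write $B-N_k=W+M$, where

$$W=(B-PN)+VNG^\perp+G^\perp VNG,\qquad M=GVNG.$$

Since $\|NG\|_2\le2\lambda$, we have $\|W\|_F\lesssim\sqrt x$. Both $B-N_k$ and $M$ have rank at most $2k$, so $W$ has rank at most $4k$. Hence

$$|\langle E,W\rangle|\lesssim\sqrt{\epsilon Tx}.\tag{9}$$

*Eigenvalues near $\lambda$.* Put $\omega=\min\{k\lambda^2,T\}$. By (8),

$$\lambda^2\|V\|_F^2=2\lambda^2\sum_{i>k}\|Pv_i\|^2\le2(x+T)\lesssim T.$$

Also $\|V\|_F^2\le2k$. Together these give $\|M\|_F\le2\lambda\|V\|_F\lesssim\sqrt\omega$.

We also need the nuclear norm of $M$. Split $G=G_1+G_2$ with $G_1=GP_*$. The projection $G_2$ has rank at most $4T/\lambda^2$. The matrix $-G_1VG_1=G_1(I-P)G_1$ is PSD, with trace at most $\|V\|_F^2/2$. Since $\|V\|_2\le1$, the identity

$$GVG=G_1VG_1+G_1VG_2+G_2VG$$

gives $\|GVG\|_*\lesssim T/\lambda^2$. In addition, $\|GVG\|_*\le\|V\|_*\le2k$. As $M=(GVG)(NG)$, we obtain $\|M\|_*\lesssim\omega/\lambda$.

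Now $M=GMG$, and $G$ commutes with $N$. So (c) gives

$$|\langle HN+NH,M\rangle|\le4\lambda\|GHG\|_2\|M\|_*\lesssim\zeta\omega\le2\epsilon T.$$

By (a), (b) and $\omega\le\min\{k,T\}$,

$$|\langle HNH,M\rangle|\lesssim\gamma\sqrt{\epsilon T}\sqrt{\min\{k,T\}}\lesssim\epsilon T.$$

Substituting these bounds and (9) into (7) yields $x\lesssim\epsilon T+\sqrt{\epsilon Tx}$. Thus $x\lesssim\epsilon T$. ∎

**Algorithm 1 (Normalized Low-Rank Approximation).**

1. Compute $\tilde d_i$, $\ell_i$ and $p_i$ by Lemmas 4–6.
2. Read the rows in $\mathcal S$ and compute the estimates $\hat d_i$ of Section 3.
3. Clip $\hat d_i$ to the interval $[\tilde d_i/4,4\tilde d_i]$, obtaining $d_i'$. Let $D'=\mathrm{diag}(d')$.
4. Apply Lemma 3(3) to $N'=D'^{-1/2}KD'^{-1/2}$ with accuracy $\min\{\epsilon,1/2\}$, and return the result.

*Proof of Theorem 2.* First assume (3). Every step costs $\tilde O(nr)$ queries; for step 4 this follows from (4). With probability at least $91/100$, Lemmas 4–6 and step 4 succeed, and Lemma 8 holds for both projections $I$ and $G$. In particular, $\|\Delta\|_2\lesssim\gamma$.

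We check the hypotheses of Lemma 9 for $H_{ii}=\sqrt{d_i/d_i'}-1$. We have $d_i'/d_i\in[1/8,8]$, and clipping occurs only when $|\delta_i|\ge1/2$. Therefore

$$|H_{ii}|\lesssim\min\{1,|\delta_i|\},\qquad H_{ii}=-\delta_i/2+O(\delta_i^2).\tag{10}$$

This proves (a).

For (b), if $T\ge k$ then $\|HN\|_{(2k)}^2\le2k\|H\|_2^2\lesssim k\gamma^2\lesssim\epsilon T$. If $T<k$, then (5) and $\|\hat N\|_2\le1$ give $\|\hat N_{i*}\|^2\lesssim\ell_i$. By Lemmas 5 and 8,

$$\|HN\|_{(2k)}^2\lesssim\|H\hat N\|_F^2+k\|N-\hat N\|_2^2\lesssim\sum_i\ell_i\delta_i^2+\epsilon T\lesssim\epsilon T.$$

For (c), suppose $T>0$ and $\epsilon<1$. Let $u$ be a unit vector in the range of $G$, and write $u=Ny$ with $\|y\|\le2/\lambda$. By Lemma 5,

$$\|u-\hat Ny\|^2\lesssim\frac{\epsilon T}{k\lambda^2},\qquad\text{and hence}\qquad\|\hat Ny\|^2\lesssim1+\frac{T}{k\lambda^2}.$$

For $i\notin\mathcal S$ we have $\ell_i<k/r\le\epsilon$, so (5) gives $u_i^2\lesssim\zeta$. Maximizing over $u$ shows that $G_{ii}\lesssim\zeta$. Lemma 8 and (10) now give

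$$\|GHG\|_2\lesssim\gamma\sqrt\zeta+\gamma^2\lesssim\zeta.$$

By Lemma 9, Algorithm 1 has error at most $(1+C\epsilon)T$ under (3), for an absolute constant $C\ge1$.

It remains to remove the assumptions. Use $\epsilon/C$ as the accuracy parameter. If the resulting $r$ is at least $n/10$, read all of $K$ and return $N_k$. Otherwise run Algorithm 1, but return $0$ if it exceeds its query budget or produces $\|B\|_F>2\sqrt k$.

Every $B$ of rank at most $k$ satisfies $|\langle N,B\rangle|\le\sqrt k\,\|B\|_F$. So replacing an output of norm above $2\sqrt k$ by $0$ only lowers the error, and the analysis above applies whenever $T\le9k/\epsilon$. If $T>9k/\epsilon$, every possible output satisfies

$$\|N-B\|_F^2\le(T+k)+4k+4k\le(1+\epsilon)T.\qquad∎$$

## 5 Lower Bound

### 5.1 Estimating Color Counts

Let $m$ be even, and partition the colors $1,\dots,m$ into fixed pairs. There are $n_0$ *hidden items* with independent uniform colors, and one reference item of each known color. A query asks whether two distinct items have the same color. Let $n_i$ count the hidden items of color $i$. For a pair $p=(i,i')$, put $s_p=n_i-n_{i'}$.

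**Lemma 10 (Color Counts).** *Suppose $n_0\ge3200m$. If an algorithm makes at most $Q\le n_0m/400$ queries and outputs numbers $\hat s_p$, then with probability at least $4/5$,*

$$\sum_p(\hat s_p-s_p)^2\ge n_0/6400.$$

*Proof.* We may fix the algorithm's random choices. View a color as a *label*, which is one of the $\bar m=m/2$ pairs, together with a *sign*. Strengthen the oracle so that it reports whether the two labels agree and, if they do, reveals both signs. Call a hidden item *matched* once it has taken part in a query with agreeing labels.

At most $4Q/\bar m$ items take part in $\bar m/2$ or more queries. Now consider a query with an unmatched hidden endpoint that has taken part in fewer than $\bar m/2$ earlier queries. Condition on the transcript and on the colors of all other items. The label of this endpoint is then uniform over the labels not held by its earlier partners, and there are at least $\bar m/2$ of these. So it becomes matched with probability at most $2/\bar m$.

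Summing over both endpoints of all queries, the expected number of matched items is at most $8Q/\bar m\le n_0/25$. Thus, with probability at least $23/25$, the final number $U$ of unmatched hidden items is at least $n_0/2$.

Fix such a transcript, and condition also on all labels. The signs of the unmatched items are independent and uniform, because changing them does not change the transcript. Let $u_p$ count the unmatched items with label $p$. Then $s_p-\hat s_p$ is a fixed number plus a sum of $u_p$ independent signs.

For $u_p\ge1$, the values of such a sum are spaced two apart, and each has probability at most $u_p^{-1/2}$. Call $p$ *lucky* if $|s_p-\hat s_p|<\sqrt{u_p}/40$. This has probability at most $1/40+u_p^{-1/2}$. Hence

$$\mathbb E\sum_{p\text{ lucky}}u_p\le\frac U{40}+\sum_p\sqrt{u_p}\le\frac U{40}+\sqrt{mU}\le\frac U{20}.$$

With probability at least $9/10$, the pairs that are not lucky hold at least $U/2$ unmatched items. Their squared errors then sum to at least $U/3200\ge n_0/6400$. The two failure probabilities total less than $1/5$. ∎

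### 5.2 The Hard Distribution

Fix $\alpha\in(0,1]$. For the rest of the paper, $N$ denotes $N^{(\alpha)}$ and $T=\|N-N_k\|_F^2$. Let $c_1=10^{-8}\alpha^2$, and let $t$ be the largest even integer with

$$t\le c_1\min\left\{\frac nk,\ \left(\frac{(\kappa n)^{2\alpha}}{\epsilon}\right)^{1/(1+2\alpha)}\right\}.\tag{11}$$

If the constant $c$ in Theorem 1 is small enough, then $t\ge2$, and $t$ is at least half the right side. Set

$$m=(k-1)t,\qquad n_0=n-m,\qquad \xi=\kappa^{-1/2},\qquad \sigma=\xi^2(\xi^2t)^{-2\alpha},\qquad \beta^2=\sigma mn_0^{2\alpha-1}.$$

Note that $n_0\ge n/2$ and $n_0\ge3200m$.

Divide the points $1,\dots,m$ into $k-1$ small groups of size $t$, and let $g(i)$ be the group of point $i$. Point $i$ has color $i$, and colors are paired within groups. The other $n_0$ points form the large group, and have independent uniform colors $\chi(j)\in[m]$.

Take orthonormal vectors $f_0,\dots,f_{k-1},w_1,\dots,w_m$ and a small $\eta>0$. Let $K$ be the Gram matrix of

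$$b_i=\xi\left(\sqrt{1-\eta}\,f_{g(i)}+\sqrt\eta\,w_i\right)\quad(i\le m),\qquad b_j=\sqrt{1-\eta\beta^2}\,f_0+\sqrt\eta\,\beta\,w_{\chi(j)}\quad(j>m).$$

This is a $\kappa$-affinity matrix, and any entry can be determined with at most one same-color query. Its degrees are

$$d_i=\xi^2\big((1-\eta)t+\eta\big)+\xi\eta\beta n_i\quad(i\le m),\qquad d_j=n_0+O(\eta)\quad(j>m).\tag{12}$$

Here and below, the constants in $O(\eta^a)$ may depend on $n,k,\kappa,\epsilon,\alpha$. They do not depend on the coloring or on the algorithm's output. We choose $\eta$ last. For fixed $\alpha$ these constants are polynomial in $\kappa n$, so $\eta=(\kappa n)^{-O(1)}$ suffices.

**Lemma 11 (Small Tail).** *With probability at least $19/20$, $T\le100\eta^2\sigma^2m+O(\eta^3)$.*

*Proof.* The coordinates $f_0,\dots,f_{k-1}$ contribute a rank-$k$ matrix to $N$. Each color $i$ contributes a rank-one PSD matrix with trace

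$$\eta\left(\sigma+\beta^2n_in_0^{-2\alpha}\right)+O(\eta^2)=\eta\sigma\,(1+mn_i/n_0)+O(\eta^2).$$

These $m$ matrices have disjoint supports, so

$$T\le\eta^2\sigma^2\sum_i(1+mn_i/n_0)^2+O(\eta^3).$$

The sum has expectation at most $m(4+m/n_0)\le5m$. Apply Markov's inequality. ∎

### 5.3 Reduction to Low-Rank Approximation

For a color pair $p=(i,i')$ in a group $g$ with indicator vector $\mathbf 1_g$, define

$$X_p=\frac{(e_i-e_{i'})\mathbf 1_g^T}{\sqrt{2t}}.$$

These matrices are orthonormal in the Frobenius inner product.

**Lemma 12 (Accuracy on the Test Matrices).** *If $B$ has rank at most $k$ and $\|N-B\|_F^2\le(1+\epsilon)T$, then*

$$\sum_p\langle X_p,N-B\rangle^2\le\epsilon T+O(\eta^3).$$

*Without the rank restriction, the sum is at most $(1+\epsilon)T$.*

*Proof.* The second claim is Bessel's inequality. For the first, write matrices in $2\times2$ block form. The first subspace is the span of the $k$ group indicators, and the second is its orthogonal complement. Every $X_p$ lies in the $(2,1)$ block.

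At $\eta=0$, the $k\times k$ block $N_{11}$ is invertible and the other blocks vanish. Thus $N_{12}$, $N_{21}$ and $N_{22}$ are $O(\eta)$. It follows that $T=O(\eta^2)$ and $B=N+O(\eta)$. For small $\eta$, the block $B_{11}$ is invertible, so the rank restriction forces

$$B_{22}=B_{21}B_{11}^{-1}B_{12}=O(\eta^2).$$

Therefore

$$\|N-B\|_F^2\ge\|N_{21}-B_{21}\|_F^2+\|N_{22}\|_F^2-O(\eta^3).$$

On the other hand, replacing $N_{22}$ by $N_{21}N_{11}^{-1}N_{12}=O(\eta^2)$ turns $N$ into a rank-$k$ matrix. Hence $T\le\|N_{22}\|_F^2+O(\eta^3)$. Combining the two bounds gives $\|N_{21}-B_{21}\|_F^2\le\epsilon T+O(\eta^3)$, and Bessel's inequality finishes the proof. ∎

*Proof of Theorem 1.* We first show that $\langle X_p,N\rangle$ encodes $s_p$. For $i$ in a small group $g$,

$$\sum_{j\in g}N_{ij}=\xi^2(1-\eta)\,d_i^{-\alpha}\sum_{j\in g}d_j^{-\alpha}+\xi^2\eta\,d_i^{-2\alpha}.$$

For a pair $p=(i,i')$ in $g$, (12) gives

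$$d_i^{-\alpha}-d_{i'}^{-\alpha}=-\alpha(\xi^2t)^{-\alpha-1}\xi\eta\beta s_p+O(\eta^2),\qquad \sum_{j\in g}d_j^{-\alpha}=t(\xi^2t)^{-\alpha}+O(\eta).$$

The terms $\xi^2\eta\,d_i^{-2\alpha}$ for the two rows differ by $O(\eta^2)$. Consequently

$$\langle X_p,N\rangle=-\eta a s_p+O(\eta^2),\qquad\text{where }a=\frac{\alpha\sigma\beta}{\xi\sqrt{2t}}.$$

Run the given algorithm on $K$, answering its queries with same-color queries. From its output $B$, form the estimates

$$\hat s_p=-\frac{\langle X_p,B\rangle}{\eta a}.$$

With probability at least $2/3-1/20>1/5$, the algorithm succeeds and the bound of Lemma 11 holds. In that event, Lemma 12 gives

$$\sum_p(\hat s_p-s_p)^2\le\frac{100\epsilon\sigma^2m}{a^2}+O(\eta)=\frac{200}{\alpha^2}\cdot\frac{\epsilon\,t^{1+2\alpha}}{(\kappa n_0)^{2\alpha}}\cdot n_0+O(\eta)\le\frac{800c_1}{\alpha^2}\,n_0+O(\eta).$$

The last step uses (11) and $n_0\ge n/2$. For small $\eta$, the right side is less than $n_0/6400$. By Lemma 10, the algorithm must make more than $n_0m/400=\Omega(nkt)$ queries in the worst case. Substituting (11) gives the stated bound.

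If the rank of $B$ is unrestricted, replace $\epsilon$ by $1+\epsilon$ in (11) and use the second claim of Lemma 12. ∎
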